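\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{Lem}{Lemma}
\newtheorem{Theorem}{Theorem}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tod}{\stackrel{\cal D}{\rightarrow}}
\newcommand{\bU}{\bar U}
\newcommand{\teps}{\tilde\varepsilon}

\begin{document}
\title{Testing the number of parameters of an MLP with many outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an identifiable multilayer perceptron (MLP) with a fixed number $d$ of outputs, the log-determinant cost function is known to give a $\chi^2$ test on the weights. We let $d$ grow with the sample size $n$, the noise covariance being arbitrary and unknown. We prove that the $\chi^2$ limit persists when $d=o(n)$, under second moment conditions only, and that this range is sharp. An explicit correction of the cost function restores the $\chi^2$ limit when $d$ is proportional to $n$. Finally we drop identifiability: for $d\to\infty$, we find the limit law of the test on the number of hidden units and calibrate it by resampling the inputs.
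\end{abstract}

\section{Introduction}
We observe $n$ independent copies $(Y_t,Z_t)$ of a pair $(Y,Z)\in\mathbb R^d\times\mathbb R^{d'}$. The number of outputs $d$ may depend on $n$. We assume throughout that $\limsup d/n<1$, and we put $c=d/(n-1)$.

\subsection{The model}
With $\tilde z=(1,z)$, the data satisfy
\[
Y_t=F_{W^0}(Z_t)+\varepsilon_t,\qquad F_W(z)=b+Ag_w(z),\qquad g_w(z)=\big(\phi(w_j^T\tilde z)\big)_{1\le j\le k},
\]
where
\begin{itemize}
\item $W=(w,b,A)$. The hidden weights $w$ range over a compact set $\mathcal W$, and the output weights $b\in\mathbb R^d$, $A\in\mathbb R^{d\times k}$ are free.
\item The noise $\varepsilon$ is centered and independent of $Z$. Its covariance $\Gamma$ is unknown and invertible, and we write $\teps=\Gamma^{-1/2}\varepsilon$.
\end{itemize}
The transfer function $\phi$, the law of $Z$, $k$ and $w^0$ are fixed. The true output weights and the law of the noise may change with $n$.

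Permutations and sign changes of the hidden units do not alter the function computed by a $\tanh$ network \cite{Sussmann}. In Section 2 no unit is redundant and $\mathcal W$ contains a single copy of $w^0$. Section 3 allows redundant units. Hidden weights must then stay bounded, since likelihood ratios can otherwise diverge even for one output \cite{Fuk03}.

\subsection{Testing the number of parameters}
Let $\Theta_s$ be the full parameter set, of dimension $s$. The hypothesis $H_0$ is that $W^0$ lies in the subset $\Theta_q$ where $s-q$ given weights vanish. Rynkiewicz \cite{Ryn1} studied
\[
U_n(W)=\ln\det\Big(\frac1n\sum_{t=1}^n(Y_t-F_W(Z_t))(Y_t-F_W(Z_t))^T\Big),\qquad
T_n=n\Big(\inf_{\Theta_q}U_n-\inf_{\Theta_s}U_n\Big).
\]
He obtained $T_n\tod\chi^2_{s-q}$ for a fixed identifiable model with $E\|\varepsilon\|^2<\infty$ and $E\|Z\|^3<\infty$. Other regular models of fixed dimension are covered in \cite{Ryn2}. Redundant units are treated in \cite{Ryn3} for one output; see also \cite{Tuv} for the bootstrap with one additional unit. For growing $d$, the results that we know concern linear models \cite{BJYZ,BCF,He}, where the statistic has a closed form.

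When $d$ is of order $n$, there are of order $n$ output weights and of order $n^2$ unknown covariances, and $\Gamma$ cannot be estimated consistently. We therefore modify the cost function. Let $\rho_1(w),\dots,\rho_k(w)$ be the sample canonical correlations between $g_w(Z_t)$ and $Y_t$, completed by zeros if $d<k$. Put $\psi_0(x)=-\ln(1-x)$ and
\[
\psi_c(x)=c\ln\frac cx+(1-c)\ln\frac{1-c}{1-x}\ \text{ if }x>c,\qquad \psi_c(x)=0\ \text{ if }x\le c.
\]
We define
\begin{equation}\label{star}
U_n^*(W)=U_n(W)+\sum_{i=1}^k(\psi_0-\psi_c)\big(\rho_i^2(w)\big),\qquad
T_n^*=n\Big(\inf_{\Theta_q}U^*_n-\inf_{\Theta_s}U^*_n\Big).
\end{equation}
Under the assumptions stated below, we prove three results.
\begin{itemize}
\item $T_n\tod\chi^2_{s-q}$ whenever $d=o(n)$, and this fails if $d/n$ has a positive limit (Theorem \ref{main}). The inputs need only two moments.
\item $T_n^*\tod\chi^2_{s-q}$ in the whole range $\limsup d/n<1$ (Theorem \ref{main}).
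\item Without identifiability, and for $d\to\infty$, the standardized statistic for the number of hidden units tends to a difference of two Gaussian maxima. This yields a test of asymptotically exact level (Theorem \ref{units}).
\end{itemize}
The proofs condition on the noise and use the randomness of the inputs. The outputs then act like the many instruments of econometrics. In that linear setting, the inflation of the variance is due to Bekker \cite{Bekker}, and a random effects likelihood is known to repair it for Gaussian errors \cite{CI,Kolesar}. The correction (\ref{star}) is in the same spirit. The role of the diagonal of a projection matrix for non-Gaussian errors is also known there \cite{Kolesar}.

\section{Asymptotic properties of $T_n$ and $T_n^*$}
In this section $s-q$ is fixed. The letters $C$ and $\gamma$ denote positive constants, $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.
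\begin{description}
\item[(A1)] $\phi$ is $C^2$, with $\phi,\phi',\phi''$ bounded, and $E\|Z\|^2<\infty$. The point $w^0$ is interior to $\mathcal W$, and $\Sigma_w=\operatorname{Var}g_w(Z)$ is invertible on $\mathcal W$.
\end{description}
We replace $g_w$ by $\Sigma_{w^0}^{-1/2}(g_w-Eg_{w^0}(Z))$, which amounts to a linear change of each row of $(b,A)$. Then $g=g_{w^0}$ is centered, with covariance $I$. Let $\lambda=\tr(A^{0T}\Gamma^{-1}A^0)$ be the total signal to noise ratio. Let $\Sigma_w^\perp$ be the covariance of the residual in the $L^2$ regression of $g$ on $(1,g_w)$. Let $\dot g_u$ be the derivative of $g_w$ at $w^0$ in the direction $u$, let $h_u$ be its residual on $(1,g)$, and put $\mathcal H(u)=E\,h_u(Z)h_u(Z)^T$.
\begin{description}
\item[(A2)] $\liminf\lambda>0$. Every limit point $\Lambda$ of $A^{0T}\Gamma^{-1}A^0/\lambda$ satisfies $\tr(\Lambda\Sigma_w^\perp)>0$ for $w\neq w^0$ and $\tr(\Lambda\mathcal H(u))>0$ for $u\neq0$. If $\lambda$ is unbounded, then $\phi=\tanh$ and $Z$ has a density.
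\item[(A3)] The variables $(v^T\teps)^2$, for all $n$ and all unit vectors $v$, are uniformly integrable.
\item[(A4)] Either $d/n\to0$, or the following holds. The variables $v^T\teps$, $\|v\|=1$, have uniformly bounded densities, and in addition $\lambda\to\infty$ or
\begin{equation}\label{Q}
(\teps^TK_n\teps-\tr K_n)/n\stackrel P\to0\quad\text{for all deterministic $K_n$ with }\|K_n\|\le1.
\end{equation}
\end{description}
For a fixed model, (A3) and (A4) are automatic, and (A2) says that $w^0$ is identifiable and that the information matrix is invertible. Gaussian noise satisfies (A3) and (A4) for every $\Gamma$. So does any $\teps$ with i.i.d.\ coordinates having a fixed bounded density (see \cite{RV} for the marginal densities). Multivariate Student noise with a fixed number $\nu>2$ of degrees of freedom is allowed if $d/n\to0$ or $\lambda\to\infty$.

We shall use the following fact from \cite{Fuk96}:
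\begin{description}
\item[(F)] If the functions $v_j^T\tilde z$ are non-constant and distinct up to sign, then the functions $1$, $\tanh(v_j^T\tilde z)$, $\tilde z_i\tanh'(v_j^T\tilde z)$ are linearly independent.
\end{description}
By analyticity, they are independent in $L^2$ when $Z$ has a density. In this case the trace conditions in (A2) hold as soon as $\mathcal W$ contains one copy of $w^0$ and the original output weights $a_j$ of each unit satisfy $a_j^T\Gamma^{-1}a_j\ge\gamma\lambda$. The rank of $A^0$ may be less than $k$.

\paragraph{Notation.} Let $\Pi=I-\mathbf 1\mathbf 1^T/n$. For a vector-valued function $f$, let $[f]$ be $n^{-1/2}\Pi$ times the matrix with rows $f(Z_t)^T$. Define $[Y]$ and $[\varepsilon]$ likewise, and let $P_Y$ and $P$ be the orthogonal projectors on their column spaces. Put $\hat\Gamma=[\varepsilon]^T[\varepsilon]$ and $B=P-c\Pi$. When $P$ has rank $d$,
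\[
B\mathbf 1=0,\quad \tr B=0,\quad \|B\|\le1,\quad\|B\|_F^2=d(1-c),\quad B_{tt}=P_{tt}-d/n.
\]
Let $G_w=[g_w]([g_w]^T[g_w])^{-1/2}$, $G=G_{w^0}$ and $R_w=G_w^TP_YG_w$. The eigenvalues of $R_w$ are the $\rho_i^2(w)$. Least squares minimizes both costs over $(b,A)$, and the minima are
\begin{equation}\label{profile}
\bU_n(w)=\ln\det([Y]^T[Y])-\tr\psi_0(R_w),\qquad \bU_n^*(w)=\ln\det([Y]^T[Y])-\tr\psi_c(R_w).
\end{equation}
We write $\bU$ for either function and $\hat w_n$ for a minimizer of $\bU$.

\subsection{Conditioning on the noise}
Put $x_t=(1,\teps_t)\in\mathbb R^p$, where $p=d+1$. Let $S=n^{-1}\sum_tx_tx_t^T$ and $S_t=S-x_tx_t^T/n$. Bounds of type (i) below are known \cite{Yaskov}; our proof uses the random rounding method of \cite{Livshyts}.

\begin{Lem}\label{noise}
Assume (A3) and (A4), and let $a\in\mathbb R^p$ be deterministic unit vectors.
\begin{enumerate}
\item[(i)] For some $\gamma>0$, with probability tending to one, $S_t\succeq\gamma I$ for all $t$.
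\item[(ii)] $\max_t|a^TS^{-1}x_t|=o_P(\sqrt n)$.
\item[(iii)] $a^TS^{-1}a=m_n+o_P(1)$ for some deterministic $m_n\in[1,1/\gamma]$.
\item[(iv)] $\sum_tB_{tt}^2=o_P(d)$ if $d/n\to0$ or (\ref{Q}) holds.
\end{enumerate}
\end{Lem}
\paragraph{Proof.} We have $Ex_tx_t^T=I$. The variables $(v^Tx_t)^2$, $\|v\|=1$, are uniformly integrable, and so are their averages $\|x_t\|^2/p$.

(i) With probability tending to one, $\tr S\le2p$. Let $\eta\le1/5$, and suppose that $v^TS_tv\le\eta^2/2$ for a unit vector $v$. Round the coordinates of $v$, independently and without bias, to neighbouring points of $\eta p^{-1/2}\mathbb Z$. In expectation the quadratic form increases by at most $\eta^2\tr S/(4p)$. So some lattice point $v'$ with $1/2\le\|v'\|\le3/2$ satisfies
\begin{equation}\label{net}
\sum_{t'\neq t}(v'^Tx_{t'})^2\le\eta^2n.
\end{equation}
Comparing volumes, there are at most $(C/\eta)^p$ candidates for $v'$.

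Suppose that $d/n\to0$, and take $\eta=1/5$. By (A3), $E\min((v^Tx_t)^2,C)\ge1/2$ for all unit $v$, if $C$ is large. Hoeffding's inequality bounds the probability of (\ref{net}) by $e^{-\gamma n}$, and a union bound over $v'$ and $t$ concludes.

Suppose now that the densities are bounded. The mean of the $\teps_t$ has squared norm $d/n+o_P(1)$, and $\max_t\|\teps_t\|=o_P(n)$. So, with probability tending to one, all leave-one-out means have norm at most $2$. By Jensen's inequality, (\ref{net}) then forces the last $d$ coordinates of $v'$ to have norm at least $1/10$. For such $v'$, the variable $v'^Tx_{t'}$ has a density bounded by $C$, so (\ref{net}) has probability at most $(C\eta)^{n-1}$. Since $\limsup p/n<1$, the union bound $n(C/\eta)^p(C\eta)^{n-1}$ tends to zero for small $\eta$.

(ii) The Sherman--Morrison formula gives $|a^TS^{-1}x_t|\le|a^TS_t^{-1}x_t|$, and $S_t$ is independent of $x_t$. Hence the maximum exceeds $\eta\sqrt n$ with probability at most $o(1)+n\sup_{\|v\|=1}\Pr(|v^Tx_1|>\gamma\eta\sqrt n)$. This tends to zero by (A3).

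(iii) Fix $\eta>0$. Removing $x_t$ changes $a^T(S+\eta I)^{-1}a$ by at most
\[
\min\big(1/\eta,\ (a^T(S_t+\eta I)^{-1}x_t)^2/n\big),
\]
which has second moment $o(1/n)$ by (A3). By the Efron--Stein inequality, the variance of $a^T(S+\eta I)^{-1}a$ tends to zero. On the event of (i), this quantity is within $\eta/\gamma^2$ of $a^TS^{-1}a$. So $a^TS^{-1}a$ concentrates around its median. Finally, $a^TS^{-1}a\ge1/(a^TSa)=1+o_P(1)$.

(iv) Let $\ell_t=x_t^TS^{-1}x_t/n=P_{tt}+1/n$, so that $B_{tt}$ is the deviation of $\ell_t$ from the average of these numbers. On the event of (i), $\sum_tB_{tt}^2\le\sum_t\min(1,\|x_t\|^2/(\gamma n))^2$. If $d/n\to0$, this bound has expectation $o(d)$ by uniform integrability. Passing to subsequences, it remains to treat $d\ge\gamma n$ under (\ref{Q}). We have $\ell_t=q_t/(1+q_t)$, where
\[
q_t=x_t^TS_t^{-1}x_t/n=\tr S_t^{-1}/n+o_P(1)=\tr S^{-1}/n+o_P(1).
\]
Thus $\ell_1-\ell_2=o_P(1)$. By exchangeability and boundedness, $\sum_tB_{tt}^2=o_P(n)$. $\blacksquare$

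\medskip
Let $X=\lambda^{-1/2}[\varepsilon]\hat\Gamma^{-1}A^0$. If $a_i$ is the $i$th column of $\lambda^{-1/2}\Gamma^{-1/2}A^0$ preceded by a zero, block inversion gives $X_{ti}=n^{-1/2}a_i^TS^{-1}x_t$ and $(X^TX)_{ij}=a_i^TS^{-1}a_j$.

It suffices to prove Theorem \ref{main} along a subsequence of any given subsequence. \emph{For the rest of Section 2 we assume (A1)--(A4) and work along such a subsequence}, chosen as follows. First, $c\to c_\infty<1$, $\lambda\to\lambda_\infty\in(0,\infty]$ and $A^{0T}\Gamma^{-1}A^0/\lambda\to\Lambda$. Next, after renumbering, $H_0$ involves only $w$ and the first $d_1$ outputs, with $d_1\ge0$ fixed. Let $\Gamma_1$ be the noise covariance of these outputs and $\varepsilon'_t$ their noise multiplied by $\Gamma_1^{-1/2}$. Finally, by Lemma \ref{noise}, polarization and (A3), we may assume that, in probability,
\begin{equation}\label{good}
\begin{gathered}
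X^TX\to\Lambda'\succeq\Lambda,\qquad\max_{t,i}|X_{ti}|\to0,\qquad\frac1{n\lambda}\sum_tB_{tt}^2\to0,\\
\frac1n\sum_t\varepsilon'_t\varepsilon_t'^T\to I,\qquad\max_t\|\varepsilon_t'\|/\sqrt n\to0,
\end{gathered}
\end{equation}
with $\Lambda'$ deterministic. If $\lambda\to\infty$, the third limit follows from $\sum_tB_{tt}^2\le d$. We put
\[
\Upsilon=(1-c_\infty)\Lambda',\qquad\kappa=\lim c/\lambda.
\]

There are events of probability tending to one, depending only on the noise, on which (\ref{good}) holds uniformly. We fix any sequence of noise values in these events. Then $P$, $B$, $X$ and the projector $P_1$ on the columns of $X$ are deterministic. The limits found below do not depend on the chosen sequence, so they also hold unconditionally.

\begin{Lem}\label{lln}
Let $x\perp\mathbf 1$ be a deterministic unit vector, $f$ a bounded real function and $h$ a square integrable one. Then $x^T[h]$ and $[f]^TB[h]$ are centered, with variances $O(1/n)$ and $O(d/n^2)$. Let $(f_\theta)$ be real functions, continuous in a parameter $\theta$ ranging over a compact metric space, with envelope $F$. Uniformly in the parameters:
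\begin{enumerate}
\item[(i)] if $EF(Z)<\infty$, then $x^T[f_\theta]$ and $[f]^TB[f_\theta]$ are $o_P(1)$;
\item[(ii)] if $EF(Z)^2<\infty$, then $[f_\theta]^TB[f_{\theta'}]$ and $[f_\theta]^T[f_{\theta'}]-\operatorname{Cov}(f_\theta,f_{\theta'})$ are $o_P(1)$.
\end{enumerate}
\end{Lem}
\paragraph{Proof.} We may center $f$ and $h$. The first claim then follows by expansion, using $\tr B=0$ and $\|B\|_F^2\le d$. It gives (i) and (ii) for finitely many bounded functions.

By truncation, uniform continuity in $\theta$ and dominated convergence, each $f_\theta$ is within $F'$ of one of finitely many bounded functions, where $F'$ is a single function with arbitrarily small $L^1$ norm in case (i), or $L^2$ norm in case (ii). Case (ii) follows from the Cauchy--Schwarz inequality. In case (i) the error is at most $n^{-1/2}\sum_t|y_t|F'(Z_t)$, with $y=x$ or $y=B[f]$. Its expectation is at most $C\,EF'(Z)$. Indeed $\sum_t|x_t|\le\sqrt n$, and for $y=B[f]$ we have $E(\sqrt n|y_t|\mid Z_t)\le C$, because the rows of $B$ have norm at most one. $\blacksquare$

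\medskip
The next lemma is a version of the classical limit theorem for quadratic forms \cite{deJong}.
\begin{Lem}\label{clt}
Let $\zeta_t$ be i.i.d.\ centered vectors of fixed dimension, either uniformly bounded with a law depending on $n$, or square integrable with a fixed law. Let $K$ be a fixed matrix. Let the vectors $b_t$ and the symmetric matrix $B'$ be deterministic, with $\sum_t\|b_t\|^2+\|B'\|_F^2=O(1)$ and $\max_t\|b_t\|+\|B'\|\to0$. If the variance of
\[
\sum_tb_t^T\zeta_t+\sum_{t\neq t'}B'_{tt'}\zeta_t^TK\zeta_{t'}
\]
tends to $\sigma^2$, then this variable tends in law to ${\cal N}(0,\sigma^2)$.
\end{Lem}
\paragraph{Proof.} Truncation in $L^2$ reduces the second case to the first. Replace the $\zeta_t$ one at a time by Gaussian vectors with the same covariance. At step $t$ the variable is affine in $\zeta_t$. Its slope has third absolute moment at most $C\iota_t^{3/2}$, where $\iota_t=\|b_t\|^2+\sum_{t'}B_{tt'}'^2$. So the characteristic function changes by $O(\sum_t\iota_t^{3/2})=o(1)$ in total. We are left with $b^T\nu+\nu^T\mathcal A\nu$, where $\nu$ is standard Gaussian, $\mathcal A$ is symmetric, $\tr\mathcal A=0$, $\|b\|+\|\mathcal A\|_F=O(1)$ and $\|\mathcal A\|\to0$. Its cumulant of order $j\ge3$ is $O(\|\mathcal A\|^{j-2})$. $\blacksquare$

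\subsection{Consistency of $\hat w_n$}
We first express $P_Y$ through $P$. Put
\[
L=\sqrt\lambda\,X([g]^T[g])^{1/2},\qquad M=I-R_{w^0},\qquad N=G^T(I-P)G.
\]
By Lemma \ref{lln}, $N=(1-c)I+o_P(1)$ and $\|P_1G\|=O_P(n^{-1/2})$. We work on the event where $N$ is invertible, and we set
\[
K=(I+L^TG)N^{-1}G^T(I-P)-L^T.
\]

\begin{Lem}\label{alg}
We have $(1-c)M^{-1}=I+\lambda(\Upsilon+o_P(1))$ and $M\preceq(1-c+o_P(1))I$. Let $y$ be orthogonal to $\mathbf 1$ and to the columns of $G$, and put $\alpha=-N^{-1}G^TBy$. Then $Ky=\alpha-L^T(y-G\alpha)$, and for every $a\in\mathbb R^k$,
\begin{gather}
\|(I-P_Y)(Ga+y)\|^2=\|M^{1/2}(a+Ky)\|^2+(1-c)\|y\|^2-y^TBy-\alpha^TN\alpha,\label{exact}\\
\|M^{1/2}Ky\|\le2\|\alpha\|+\|P_1y\|.\label{Kbound}
\end{gather}
\end{Lem}
\paragraph{Proof.} Let $\mathcal E$ be the range of $P$. Since $[Y]=[\varepsilon]+[g]A^{0T}=(I+GL^T)[\varepsilon]$, the range of $P_Y$ is $\{e+GL^Te:e\in\mathcal E\}$.

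Regress an arbitrary vector $y$ on $G$ and $\mathcal E$. This gives $y=G\alpha+e+y^\perp$, with $\alpha=N^{-1}G^T(I-P)y$ and $e=P(y-G\alpha)$. Writing $e=(e+GL^Te)-GL^Te$, we see that the regression of $y$ on $G$ and $[Y]$ has the same residual, and that its coefficient on $G$ is $\alpha-L^Te=Ky$. Hence
\[
(I-P_Y)(Ga+y)=(I-P_Y)G(a+Ky)+y^\perp,\qquad\|y^\perp\|^2=y^T(I-P)y-\alpha^TN\alpha.
\]
For $y$ as in the statement, the two definitions of $\alpha$ agree and we obtain (\ref{exact}).

The coefficient on $G$ is also $M^{-1}G^T(I-P_Y)y$. Therefore
\[
M^{-1}=KK^T=(I+L^TG)N^{-1}(I+G^TL)+L^TL.
\]
The expansion of $M^{-1}$ follows, since $L^TG=o_P(\sqrt\lambda)$. The range of $P_Y$ contains every $e\in\mathcal E$ with $L^Te=0$. So $P_Y\succeq P-P_1$ and $M\preceq N+G^TP_1G$.

Finally, for $e\in\mathcal E$ we have $\|M^{1/2}L^Te\|=\|(I-P_Y)GL^Te\|=\|(I-P_Y)e\|\le\|e\|$. As $L^T=L^TP_1$, this gives (\ref{Kbound}). $\blacksquare$

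\medskip
Write $\delta=w-w^0$. By ``for small $\delta$'' we mean uniformly on $\|\delta\|\le\eta_n$, for any deterministic $\eta_n\to0$. Let $r_\delta=g_w-g-\dot g_\delta$. Then
\[
\|r_\delta(z)\|\le C\|\delta\|\|\tilde z\|\min(1,\|\delta\|\|\tilde z\|),
\]
so $\|[r_\delta]\|=o_P(\|\delta\|)$ for small $\delta$. By the integral form of the remainder, the coordinates of $r_\delta/\|\delta\|^2$ belong to a family as in Lemma \ref{lln}(i), indexed by $\delta$ and its direction, with envelope $C\|\tilde z\|^2$. For small $\delta$, the column space of $[g_w]$ has the basis $[g_w](G^T[g_w])^{-1}=G+H$, where $G^TH=0$ and
\begin{equation}\label{H}
H=\big([h_\delta]+[r_\delta]+G\,o_P(\|\delta\|)\big)(I+o_P(1)),\qquad H^TH=\mathcal H(\delta)+o_P(\|\delta\|^2).
\end{equation}

\begin{Theorem}\label{cons}
For each $\eta>0$ there is $\gamma>0$ such that, with probability tending to one, $\bU(w)\ge\bU(w^0)+\gamma$ for all $w$ with $\lambda\|w-w^0\|^2\ge\eta$. In particular $\sqrt\lambda(\hat w_n-w^0)\stackrel P\to0$.
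\end{Theorem}
\paragraph{Proof.} Put $\Phi=G^TG_w$. For $v\in\mathbb R^k$, write $G_wv=G\Phi v+y$. Then $\|y\|^2=v^T(I-\Phi^T\Phi)v$, and $y=[f]$ for a linear combination $f$ of the coordinates of $g$ and $g_w$. Put $\ell^2=\|M^{1/2}\Phi v\|^2+\|y\|^2$. We claim that, uniformly in $w$ and $v$,
\begin{equation}\label{rel}
\|\alpha\|+\|P_1y\|=o_P(\ell),\qquad y^TBy=o_P(\ell^2).
\end{equation}
If $\lambda_\infty<\infty$, then $M^{-1}$ is bounded, so $\|v\|\le C\ell$. The coefficients of $f$ are at most $C\|v\|$, and Lemma \ref{lln} gives (\ref{rel}).

If $\lambda_\infty=\infty$, then $\phi=\tanh$. Consider the functions $\phi(a^T\tilde z)$ and $a^T\tilde z\int_0^1\phi'((a'+ta'')^T\tilde z)\,dt$, with $a,a',a''$ in a large ball. Up to a constant, $f$ is a combination of at most $2k$ of them, with coefficients at most $C(\operatorname{Var}f)^{1/2}$. To see this, it suffices by compactness to consider a sequence $w\to w^*\in\mathcal W$. By (A1), the units of $w^*$ are non-constant and distinct up to sign. Whenever $\pm w_j^*=w_i^0$, replace the $j$th unit by
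\[
\big(\phi(\pm w_j^T\tilde z)-\phi(w_i^{0T}\tilde z)\big)/\|\pm w_j-w_i^0\|,
\]
or drop it if the denominator vanishes. Together with the true units, these functions span the same space as before. Along a subsequence they converge in $L^2$ to a family whose covariance matrix is invertible, by (F). This proves the bound on the coefficients. Lemma \ref{lln} now gives $\|y\|^2=(1+o_P(1))\operatorname{Var}f$, and then (\ref{rel}).

Let $\mu$ be the matrix $M/(1-c)$ with its eigenvalues capped at one. By Lemma \ref{alg} and (\ref{rel}), uniformly in $w$ and $v$,
\[
v^T(I-R_w)v=(1+o_P(1))(1-c)\,v^T\big(I-\Phi^T(I-\mu)\Phi\big)v.
\]
Let $\mu_i$ and $\nu_i$ be the increasing eigenvalues of $\mu$ and of $I-\Phi^T(I-\mu)\Phi$. By the min-max principle, the eigenvalues of $I-R_w$ are $(1+o_P(1))(1-c)\nu_i$. Since $\|\Phi\|\le1$, we also have $\mu_i\le\nu_i\le1$. Moreover
\[
\prod_i\frac{\nu_i}{\mu_i}=\det\big(I+(\mu^{-1}-I)(I-\Phi\Phi^T)\big)\ge1+\tr\big((\mu^{-1}-I)(I-\Phi\Phi^T)\big).
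\]
Here $\mu^{-1}-I=\lambda(\Upsilon+o_P(1))$, and $I-\Phi\Phi^T$ converges uniformly to $\Sigma_w^\perp$. For small $\delta$, (\ref{H}) gives $I-\Phi\Phi^T=I-(I+H^TH)^{-1}=\mathcal H(\delta)+o_P(\|\delta\|^2)$, and likewise $\Sigma_w^\perp=\mathcal H(\delta)+o(\|\delta\|^2)$. By (A2), with probability tending to one, the trace is at least $\gamma\lambda\|\delta\|^2$ on all of $\mathcal W$. So $\lambda\|\delta\|^2\ge\eta$ implies $\ln\nu_i-\ln\mu_i\ge a$ for some $i$, where $a=k^{-1}\ln(1+\gamma\eta)$. This proves the result for $\bU_n$.

For $\bU_n^*$, put $\theta(t)=-\psi_c(1-(1-c)e^t)$. Since $\psi_c'(x)=(x-c)_+/(x(1-x))$, we have $0\le\theta'\le1$, and $\theta'(t)\ge(1-c)(1-e^t)$ for $t\le0$. Therefore
\[
\bU_n^*(w)-\bU_n^*(w^0)=\sum_i\big(\theta(\ln\nu_i)-\theta(\ln\mu_i)\big)+o_P(1)\ge(1-c)\int_{-a}^0(1-e^t)\,dt+o_P(1).\quad\blacksquare
\]

\subsection{Asymptotic normality}
Define the $k\times k$ matrix, linear in $u$,
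\[
\Xi_n(u)=\sqrt n\Big(X^T+\frac{[g]^TB}{(1-c)\sqrt\lambda}\Big)[h_u].
\]
It is $O_P(\|u\|)$ by Lemma \ref{lln}. For the cost $U_n$, put $\Omega=I$. For the cost $U_n^*$, put
\[
\Omega=(1-c_\infty)\Upsilon(\Upsilon+\kappa I)^{-1}\ \text{ if }\kappa>0,\qquad\Omega=(1-c_\infty)I\ \text{ if }\kappa=0.
\]

\begin{Lem}\label{local}
Let $w=w^0+u/\sqrt{n\lambda}$ and $\eta_n\to0$. Uniformly on $\|u\|\le\eta_n\sqrt n$,
\[
n\big(\bU(w)-\bU(w^0)\big)=\tr\big(\Omega\{\Upsilon\mathcal H(u)-2\Xi_n(u)\}\big)+o_P(\|u\|+\|u\|^2).
\]
\end{Lem}
\paragraph{Proof.} Put $\epsilon=(\|u\|+\|u\|^2)/n=\|\delta\|\sqrt{\lambda/n}+\lambda\|\delta\|^2$, which tends to zero uniformly. Put also $\mathcal M=\Upsilon\mathcal H(u)-2\Xi_n(u)$.

By (\ref{H}) and Lemma \ref{lln}, the matrices $G^TBH$ and $X^TH$ differ from $[g]^TB[h_\delta]$ and $X^T[h_\delta]$ by $o_P(\|\delta\|/\sqrt n+\|\delta\|^2)$. Lemma \ref{alg} then gives $KH=-\Xi_n(u)/n+o_P(\epsilon)$, and so
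\begin{equation}\label{key}
2KH+\big((1-c)M^{-1}-I\big)H^TH=\mathcal M/n+o_P(\epsilon).
\end{equation}
By (\ref{exact}), $R_w$ has the same eigenvalues as the symmetric matrix $R'$ defined by
\[
I-R'=(I+H^TH)^{-1/2}\big\{(I+KH)^TM(I+KH)+J\big\}(I+H^TH)^{-1/2},
\]
where $J=(1-c)H^TH+o_P(\|\delta\|^2)$. Both $\|KH\|$ and $\|M^{-1}\|\|J\|$ are $O_P(\epsilon)$. Factoring $(I+KH)^TM(I+KH)$ out of the determinant, we get
\[
\ln\det(I-R')-\ln\det M=\tr\big(2KH+M^{-1}J-H^TH\big)+o_P(\epsilon)=\tr\mathcal M/n+o_P(\epsilon).
\]
This is the result for $U_n$.

For $U_n^*$, write $\psi_c=(1-c)\psi_0-\omega$. The function $\omega$ is $C^1$, with
\[
\omega'(x)=\min\big(c/x,\ (1-c)/(1-x)\big)\in[0,1].
\]
Let $R=R_{w^0}$. Expanding the definition of $R'$ and using (\ref{key}), we see that $R-R'$ is the symmetric part of $M\mathcal M/n$, up to $o_P(\epsilon)$. Moreover $\tr\omega(R')-\tr\omega(R)=\tr(\Psi(R'-R))$, where $\Psi=\int_0^1\omega'(R+t(R'-R))\,dt$. Hence
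\[
n\big(\bU_n^*(w)-\bU_n^*(w^0)\big)=\tr\big(\{(1-c)I-\Psi M\}\mathcal M\big)+o_P(n\epsilon).
\]

If $\kappa>0$, then $\lambda_\infty<\infty$ and $c_\infty>0$. By Lemma \ref{alg}, $M\to(1-c_\infty)(I+\lambda_\infty\Upsilon)^{-1}$, so $R$ has a limit $R_\infty\succeq c_\infty I$. Thus $\Psi\to c_\infty R_\infty^{-1}$ and $\Psi M\to(1-c_\infty)\kappa(\Upsilon+\kappa I)^{-1}$, as required.

If $\kappa=0$, we must show that $\Psi M\mathcal M=o_P(n\epsilon)$. Lemma \ref{lln} gives $\Xi_n(u)=X^T\sqrt nP_1[h_u]+o_P(\|u\|)$ and $\|\sqrt nP_1[h_u]\|=O_P(\|u\|)$. Also $\Upsilon=(1-c)X^TX+o(1)$. So it suffices to show that $\|\Psi MX^T\|=o_P(1)$. By Lemma \ref{alg},
\[
MX^TXM\preceq M(M^{-1}-I)M/\lambda+o_P(1)I\preceq R/\lambda+o_P(1)I.
\]
Since $x\omega'(x)\le c$, we have $\|\Psi R\|\le c+o_P(1)$. Thus $\|\Psi MX^T\|^2\le c/\lambda+o_P(1)=o_P(1)$. $\blacksquare$

\medskip
Define a vector $\mathcal S_n$ and symmetric matrices $\mathcal I$, $\mathcal J$ by $u^T\mathcal S_n=\tr(\Omega\Xi_n(u))$ and
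\[
u^T\mathcal Iu=\tr\big(\Omega\Upsilon\mathcal H(u)\big),\qquad u^T\mathcal Ju=\frac{\tr\big(\Omega(\Upsilon+\kappa I)\Omega\mathcal H(u)\big)}{1-c_\infty}.
\]
Since $\Omega\Upsilon\succeq\gamma\Lambda$, the matrix $\mathcal I$ is positive definite by (A2). The purpose of the correction is the first of the two relations
\begin{equation}\label{info}
\mathcal J=\mathcal I\ \text{ for }U_n^*,\qquad\mathcal J\succeq\mathcal I/(1-c_\infty)\ \text{ for }U_n.
\end{equation}
Both follow from the definition of $\Omega$, and the second is an equality if $\kappa=0$. Finally, put $\bar g_w=(1,g_w)$ and $\mathcal Z_n=n^{-1/2}\sum_t\varepsilon'_t\,\bar g_{w^0}(Z_t)^T$.

\begin{Theorem}\label{normal}
Unconditionally, $(\mathcal S_n,\mathcal Z_n)\tod(\mathcal S,\mathcal Z)$, where $\mathcal S\sim{\cal N}(0,\mathcal J)$ and $\mathcal Z$ is an independent matrix of independent standard Gaussian variables. Moreover
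\[
\sqrt{n\lambda}\,(\hat w_n-w^0)\tod{\cal N}(0,\mathcal I^{-1}\mathcal J\mathcal I^{-1}).
\]
\end{Theorem}
\paragraph{Proof.} The entry $(i,j)$ of $\Xi_n(u)$ is
\[
\sum_tX_{ti}h_{u,j}(Z_t)+\frac1{(1-c)\sqrt{n\lambda}}\sum_{t,t'}B_{tt'}\,g_i(Z_t)h_{u,j}(Z_{t'}).
\]
Given the noise, the terms $t=t'$ have a centered sum, which is negligible by (\ref{good}). The two remaining sums are uncorrelated, and $Eg(Z)h_u(Z)^T=0$. So the covariance of the entries $(i,j)$ and $(i',j')$ tends to
\[
\Big(\Lambda'+\frac{\kappa I}{1-c_\infty}\Big)_{ii'}\mathcal H(u)_{jj'}=\frac{(\Upsilon+\kappa I)_{ii'}}{1-c_\infty}\,\mathcal H(u)_{jj'}.
\]
This gives the covariance $\mathcal J$. The last $k$ columns of $\mathcal Z_n$ are linear in the $g(Z_t)$. They are uncorrelated with these two sums, and their covariance tends to the identity. Lemma \ref{clt} and the Cram\'er--Wold device give the joint conditional limit of $\mathcal S_n$ and these columns.

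The first column of $\mathcal Z_n$ depends only on the noise, and it is asymptotically standard Gaussian by Lindeberg's theorem and (A3). Since the conditional limit does not depend on the noise, the first claim follows. Theorem \ref{cons} and Lemma \ref{local} give $\sqrt{n\lambda}(\hat w_n-w^0)=\mathcal I^{-1}\mathcal S_n+o_P(1)$, which is the second claim. $\blacksquare$

\subsection{Asymptotic distribution of $T_n$ and $T_n^*$}
\begin{Theorem}\label{main}
Assume (A1)--(A4) and $H_0$, with $s-q$ fixed and $\limsup d/n<1$. Along the whole sequence:
\begin{enumerate}
\item $T_n^*\tod\chi^2_{s-q}$.
\item If $d/n\to0$, then $T_n\tod\chi^2_{s-q}$.
\item If $H_0$ concerns hidden weights only and $d/n\to c_\infty$, then for every $x>0$,
\[
\liminf\Pr(T_n>x)\ge\Pr\big(\chi^2_{s-q}>(1-c_\infty)x\big).
\]
For such hypotheses, $T_n\tod\chi^2_{s-q}$ holds if and only if $d/n\to0$.
\end{enumerate}
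\end{Theorem}
\paragraph{Proof.} Let $\beta$ consist of the first $d_1$ rows of $(b,A)$. Let $\hat\beta_w$ and $\hat\Gamma_w$ be the coefficient and the residual covariance in the least squares regression of the first $d_1$ outputs on $\bar g_w$. Put $\hat\Sigma_w=n^{-1}\sum_t\bar g_w(Z_t)\bar g_w(Z_t)^T$. The other rows of $(b,A)$ are free under both hypotheses. Minimizing over them turns either cost into $\bU(w)+V_n(w,\beta)$, where
\[
V_n(w,\beta)=\ln\det\big(I+\hat\Sigma_w^{1/2}(\beta-\hat\beta_w)^T\hat\Gamma_w^{-1}(\beta-\hat\beta_w)\hat\Sigma_w^{1/2}\big)\ge0.
\]
Indeed, the same expression formed with all $d$ rows equals $U_n(W)-\bU_n(w)$. For a positive definite $\Sigma$ and a matrix $x$ with first block of rows $x_1$, we have $x^T\Sigma^{-1}x\succeq x_1^T\Sigma_{11}^{-1}x_1$, with equality for a suitable second block. Finally, the correction in (\ref{star}) depends only on $w$.

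Put $u=\sqrt{n\lambda}(w-w^0)$ and $v=\sqrt n\,\Gamma_1^{-1/2}(\beta-\beta^0)$. The first $d_1$ rows $A_1^0$ of $A^0$ satisfy $\|\Gamma_1^{-1/2}A_1^0\|_F^2\le\lambda$. So, along a further subsequence, $\lambda^{-1/2}\Gamma_1^{-1/2}A_1^0\,E(\dot g_u\bar g_{w^0}^T)$ tends to a linear function $\ell(u)$. In the variables $(u,v)$, the hypothesis $H_0$ is a linear subspace of codimension $s-q$. We may assume that it converges too.

Uniformly for bounded $u$, the law of large numbers gives $\hat\Sigma_w\to I$, $\Gamma_1^{-1/2}\hat\Gamma_w\Gamma_1^{-1/2}\to I$ and
\begin{align*}
\sqrt n\,\Gamma_1^{-1/2}(\hat\beta_w-\beta^0)&=\frac1{\sqrt n}\sum_t\big(\varepsilon_t'-\Gamma_1^{-1/2}A_1^0(g_w-g)(Z_t)\big)\bar g_w(Z_t)^T\hat\Sigma_w^{-1}\\
&=\mathcal Z_n-\ell(u)+o_P(1).
\end{align*}
In particular $nV_n(w^0,\beta^0)=O_P(1)$. Since $V_n\ge0$, Theorem \ref{cons} and Lemma \ref{local} show that the minimizers under both hypotheses have $u=O_P(1)$. The form of $V_n$ then gives $v=O_P(1)$. Uniformly on bounded sets, $n(\bU(w)+V_n(w,\beta))$ equals, up to a term free of $(u,v)$,
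\[
\|\mathcal I^{1/2}u-\mathcal I^{-1/2}\mathcal S_n\|^2+\|v+\ell(u)-\mathcal Z_n\|_F^2+o_P(1).
\]
The map $(u,v)\mapsto(\mathcal I^{1/2}u,v+\ell(u))$ is invertible. So the statistic tends in law to the squared distance from $(\mathcal I^{-1/2}\mathcal S,\mathcal Z)$ to a subspace of codimension $s-q$.

By (\ref{info}), this vector is standard Gaussian for $U_n^*$, and also for $U_n$ when $c_\infty=0$. This proves 1 and 2. In case 3 we have $d_1=0$, and the covariance of $\mathcal I^{-1/2}\mathcal S$ is at least $I/(1-c_\infty)$. Every subsequential limit is therefore a sum of $s-q$ independent $\chi_1^2$ variables with weights at least $1/(1-c_\infty)$. $\blacksquare$

\medskip
For a fixed model we may take $d_1=d$. The minimizers are then consistent, so confining the output weights to a compact neighbourhood of their true value does not change the limit. Thus part 2 recovers the theorem of \cite{Ryn1}, with two moments of $Z$ instead of three.

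\section{Asymptotic properties of $T_n$ with redundant units}
We now test $k_0$ against $k_1$ hidden units, for fixed $0\le k_0<k_1$. Each $w_j$ ranges over a closed ball $\mathcal B$ centered at the origin, and
\[
T_n=n\Big(\inf_{\mathcal B^{k_0}}\bU_n-\inf_{\mathcal B^{k_1}}\bU_n\Big).
\]
Even the smaller network may have redundant units. Write $\|f\|_2^2=Ef(Z)^2$, and let $V_w$ be the span of the functions $\phi(w_j^T\tilde z)-E\phi(w_j^T\tilde Z)$. We replace (A1)--(A4) by the following assumptions.
\begin{description}
\item[(B1)] $\phi$ is real analytic and is not a polynomial. The support of $Z$ is compact, with non-empty interior.
\item[(B2)] $d\to\infty$, and the law of $\varepsilon$ gives no mass to affine hyperplanes.
\item[(B3)] The true network has at most $k_1$ units and can be written $F_{W^0}=b+Af^0$, with $A^T\Gamma^{-1}A\succeq\gamma I$. Here $f^0$ is a fixed vector of $l\ge0$ centered orthonormal functions, whose span is denoted by $V^0$.
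\end{description}

\subsection{The spaces spanned by the hidden units}
Choose a bounded convex open set $\mathcal O\subset\mathbb C^{d'}$ containing the support of $Z$. Take it so thin that $\phi(v^T\tilde z)$ is holomorphic and bounded for $z\in\mathcal O$ and $v$ in a complex neighbourhood of $\mathcal B$. Let $\mathbb H$ be the real Hilbert space of square integrable holomorphic functions on $\mathcal O$ that are real at real points and satisfy $Ef(Z)=0$. We have $f(z)=\langle f,e_z\rangle_{\mathbb H}$, with $z\mapsto e_z$ continuous on the support of $Z$. By (B1), $\|f\|_2=0$ implies $f=0$.

The next lemma controls all the ways in which units can merge. Its idea, to factor out the order of vanishing of an analytic family, comes from singular learning theory \cite{Watanabe}.

\begin{Lem}\label{norms}
For each $k$ there is $C$ such that $\|f\|_{\mathbb H}\le C\|f\|_2$ for all $w\in\mathcal B^k$ and $f\in V_w$.
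\end{Lem}
\paragraph{Proof.} Let $\theta=(a,w)$ with $\|a\|=1$, and let $f_\theta$ be the centered version of $\sum_ja_j\phi(w_j^T\tilde z)$. The map $\theta\mapsto f_\theta\in\mathbb H$ is analytic. If the lemma fails, the semianalytic set
\[
\{(\theta,t):\ \|a\|=1,\ w\in\mathcal B^k,\ \|f_\theta\|_2^2<t\|f_\theta\|_{\mathbb H}^2\}
\]
has a point $(\theta^*,0)$ in its closure. The curve selection lemma \cite{Loj} states that a point in the closure of a semianalytic set is the origin of an analytic arc that otherwise lies in the set. Let $(\theta(x),t(x))$, $x\ge0$, be such an arc. Then $f_{\theta(x)}=x^j(f^*+O(x))$ in $\mathbb H$, for some $j\ge0$ and $f^*\neq0$. So $\|f_{\theta(x)}\|_2/\|f_{\theta(x)}\|_{\mathbb H}$ tends to $\|f^*\|_2/\|f^*\|_{\mathbb H}>0$. This contradicts $t(x)\to0$. $\blacksquare$

\medskip
Let $\mathcal V_k$ be the closure of $\{V_w:w\in\mathcal B^k,\ \dim V_w=k\}$, for the distance between orthogonal projectors in $L^2$. Balls of $\mathbb H$ are compact for uniform convergence on the support of $Z$. By Lemma \ref{norms}, $\mathcal V_k$ is therefore compact. Applying the lemma with $k_1+k$ units and passing to weak limits, we get
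\begin{equation}\label{equiv}
\|f\|_{\mathbb H}\le C\|f\|_2\qquad\text{for all }f\in V^0+V,\ V\in\mathcal V_k.
\end{equation}
Since $\phi$ is not a polynomial, the units span an infinite-dimensional space. By analyticity, $\dim V_w=k$ on a dense subset of $\mathcal B^k$. So every $V_w$ is contained in an element of $\mathcal V_k$. Put $\mathcal V_k^0=\{V\in\mathcal V_k:V\supset V^0\}$. Under $H_0$ this set is non-empty for $k\ge k_0$.

Let $G_V$ be an orthonormal basis of $\{[f]:f\in V\}$, and define $\bU_n(V)$ as in (\ref{profile}). With probability tending to one, the empirical Gram matrices are invertible throughout $\mathcal V_k$, so $\bU_n$ is continuous there. As it decreases when the space grows, we then have $\inf_{\mathcal B^k}\bU_n=\min_{\mathcal V_k}\bU_n$.

For $\tau\in[0,1]$, let $\xi_\tau$ be the centered Gaussian symmetric bilinear form on $\mathbb H$ with
\[
\operatorname{Cov}\big(\xi_\tau(f,f),\xi_\tau(h,h)\big)=2(1-\tau)\big(Ef(Z)h(Z)\big)^2+\tau\operatorname{Cov}\big(f(Z)^2,h(Z)^2\big).
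\]
Put $\xi_\tau(V)=\sum_i\xi_\tau(f_i,f_i)$, where $(f_i)$ is any $L^2$-orthonormal basis of $V$. For a projector $P$ of rank $d$ with $P\mathbf 1=0$, put
\[
\tau(P)=\frac{\sum_t(P_{tt}-d/n)^2}{d(1-c)},\qquad D_P(V)=n\ln\det\big(G_V^T(I-P)G_V\big),\qquad\sigma_n=\sqrt{\frac d{1-c}}.
\]

\begin{Lem}\label{process}
Let $P$ be deterministic, with $\tau(P)\to\tau$. Let the inputs be i.i.d.\ with a law $Q_n$ on the support of $Z$ that converges weakly to the law of $Z$. Then, in the space of continuous functions on $\mathcal V_{k_0}\cup\mathcal V_{k_1}$,
\[
\big(n\dim V\ln(1-c)-D_P(V)\big)/\sigma_n\tod\xi_\tau(V).
\]
Moreover, for deterministic unit vectors $x\perp\mathbf 1$, and uniformly over the $f$ in (\ref{equiv}),
\[
x^T[f]=O_P(n^{-1/2})\|f\|_2,\qquad[f]^T(I-P)[f]=(1-c+o_P(1))\|f\|_2^2.
\]
\end{Lem}
\paragraph{Proof.} Let $\xi^{(n)}=\|B\|_F^{-1}\sum_{t,t'}B_{tt'}\,e_{Z_t}\otimes e_{Z_{t'}}\in\mathbb H\otimes\mathbb H$. Since $B\mathbf 1=0$, we may center $e_z$ under $Q_n$. For centered $\mathbb H$-valued functions $a$ and $b$, the relation $\tr B=0$ gives
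\[
E\Big\|\sum_{t,t'}B_{tt'}\,a(Z_t)\otimes b(Z_{t'})\Big\|^2\le2\|B\|_F^2\sup\|a\|^2\sup\|b\|^2.
\]
The $e_z$ form a compact set, so they are uniformly approximated by finite-dimensional projections. By this bound, $\xi^{(n)}$ is approximated in mean square by its projections, uniformly in $n$. To these we apply Lemma \ref{clt} with $B'=B/\|B\|_F$, whose norm tends to zero. The terms $t=t'$ form the linear part, and their squared weights add up to $\tau(P)$. Thus $\xi^{(n)}\tod\xi_\tau$ in $\mathbb H\otimes\mathbb H$.

By (\ref{equiv}), $\sup_V|\xi(V)|\le C\|\xi\|$ for every $\xi\in\mathbb H\otimes\mathbb H$. The function $V\mapsto\xi(V)$ is continuous, since this holds for the tensors $e_z\otimes e_{z'}$, which span a dense subspace. So $\xi^{(n)}(V)$ converges as a process.

By compactness, $[f]^T[h]=Ef(Z)h(Z)+o_P(1)$ uniformly on balls of $\mathbb H$. Also
\[
[f]^T(I-P)[h]=(1-c)[f]^T[h]-\|B\|_F\,\xi^{(n)}(f,h)/n.
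\]
Expanding the determinant gives the first claim, since $\|B\|_F/(1-c)=\sigma_n$. The same identity gives the last claim. The bound on $x^T[f]$ follows from $E\|\sum_tx_te_{Z_t}\|^2\le C$. $\blacksquare$

\subsection{Consistency of the fitted space}
Let $\Delta(V)\in[0,1]$ be the largest $L^2$ distance from a unit vector of $V^0$ to $V$, with $\Delta=0$ if $l=0$. It is continuous on $\mathcal V_k$ and vanishes exactly on $\mathcal V_k^0$.

\begin{Lem}\label{lower}
Fix a sequence of noise values with $A^T\hat\Gamma^{-1}A\succeq\gamma I$. For some $\gamma'>0$, uniformly on $\mathcal V_{k_0}\cup\mathcal V_{k_1}$,
\[
n\big(\bU_n(V)-\ln\det\hat\Gamma\big)\ge D_P(V)+\gamma'n\Delta(V)^2-O_P(1).
\]
If $V\supset V^0$, the left side equals $D_P(V)$. Moreover $\tau(P_Y)-\tau(P)\to0$.
\end{Lem}
\paragraph{Proof.} If $V\supset V^0$, then $[Y]$ and $[\varepsilon]$ have the same residual on $G_V$, which gives the equality.

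After a rotation of its columns, $[Y]\hat\Gamma^{-1/2}$ becomes $(O_1+[f^0]D,\ O_2)$. Here $D=(A^T\hat\Gamma^{-1}A)^{1/2}$, and $(O_1,O_2)$ is a deterministic orthonormal basis of the range of $P$. Both $P$ and $P_Y$ dominate $P_2=O_2O_2^T$. So $\|P_Y-P\|_F^2\le2l$, which proves the last claim since $d\to\infty$.

Taking a Schur complement,
\[
\bU_n(V)-\ln\det\hat\Gamma=\ln\det\big(G_V^T(I-P_2)G_V\big)+\ln\det\Theta,
\]
where $\Theta$ is the Gram matrix of the residuals of $O_1+[f^0]D$ on $G_V$ and $O_2$. The first term is at least $D_P(V)/n$. For a unit vector $x$, the number $x^T\Theta x$ is the minimum over $f\in x^TDf^0+V$ of
\[
1+2x^TO_1^T[f]+[f]^T(I-P_2)[f].
\]
By Lemma \ref{process}, applied along subsequences, this is at least $1-O_P(1/n)+\frac{1-c}2\|f\|_2^2$. So all eigenvalues of $\Theta$ are at least $1-O_P(1/n)$, and the largest is at least $1-O_P(1/n)+\frac{1-c}2\gamma\Delta(V)^2$. Taking logarithms completes the proof. $\blacksquare$

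\subsection{Asymptotic distribution of $T_n$}
To calibrate the test, keep the outputs and draw new inputs $Z_1^\#,\dots,Z_n^\#$ independently from the empirical law of the $Z_t$. Let $\bU_n^\#$ be the function $\bU_n$ computed from the pairs $(Y_t,Z_t^\#)$. Define
\[
\hat{\mathcal W}_k=\Big\{w\in\mathcal B^k:\bU_n(w)<\inf_{\mathcal B^k}\bU_n+n^{-1/4}\Big\},\qquad
T_n^\#=n\Big(\inf_{\hat{\mathcal W}_{k_0}}\bU_n^\#-\inf_{\hat{\mathcal W}_{k_1}}\bU_n^\#\Big),
\]
and let $\hat p_n$ be the conditional probability, given the data, that $T_n^\#\ge T_n$.

\begin{Theorem}\label{units}
Assume (B1)--(B3) and $\limsup d/n<1$.
\begin{enumerate}
\item Under $H_0$, if $\tau(P_Y)$ tends in probability to a constant $\tau$, then
\begin{equation}\label{limit}
\frac{T_n+(k_1-k_0)\,n\ln(1-c)}{\sigma_n}\tod\max_{\mathcal V^0_{k_1}}\xi_\tau-\max_{\mathcal V^0_{k_0}}\xi_\tau.
\end{equation}
\item Under $H_0$, if $\Pr(\tau(P_Y)\le\bar\tau)\to1$ for some $\bar\tau<1$, then $\hat p_n$ tends in law to the uniform distribution on $[0,1]$.
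\item If $\mathcal V_{k_0}^0$ is empty, for instance if $l>k_0$, then $\hat p_n\stackrel P\to0$.
\end{enumerate}
\end{Theorem}
The quantity $\tau(P_Y)\in[0,1]$ is observable. By Lemmas \ref{noise} and \ref{lower}, it tends to zero under (A3) if $d/n\to0$, and also under (A3) with bounded marginal densities and (\ref{Q}). The limit (\ref{limit}) is then the same for all these noise laws.

\paragraph{Proof.} Let $\theta$ be the trace of $\Gamma^{-1/2}\hat\Gamma\Gamma^{-1/2}$ compressed to the range of $\Gamma^{-1/2}A$. Then $E\theta\le l$, and the Cauchy--Schwarz inequality gives $\theta\,A^T\hat\Gamma^{-1}A\succeq A^T\Gamma^{-1}A$. So the condition of Lemma \ref{lower} holds, for some $\gamma>0$, outside an event of arbitrarily small probability. Conditioning on the noise and passing to subsequences, we may assume that it holds and that $\tau(P)\to\tau$, with $\tau<1$ in part 2.

Let $k\in\{k_0,k_1\}$ be such that $\mathcal V_k^0\neq\emptyset$, and put
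\[
\hat{\mathcal V}_k=\{V\in\mathcal V_k:\bU_n(V)<\min\nolimits_{\mathcal V_k}\bU_n+n^{-1/4}\}.
\]
The oscillation of $D_P$ on $\mathcal V_k$ is $O_P(\sigma_n)=O_P(\sqrt n)$. By Lemma \ref{lower}, $\hat{\mathcal V}_k$ contains $\mathcal V_k^0$ with probability tending to one, and $\sup_{\hat{\mathcal V}_k}\Delta=o_P(1)$. By compactness, $\hat{\mathcal V}_k$ tends in probability to $\mathcal V_k^0$ for the Hausdorff distance. Lemma \ref{lower} also gives
\[
\inf_{\hat{\mathcal V}_k}D_P-O_P(1)\le n\Big(\min_{\mathcal V_k}\bU_n-\ln\det\hat\Gamma\Big)\le\min_{\mathcal V_k^0}D_P.
\]
The process in Lemma \ref{process} is asymptotically equicontinuous, and $\sigma_n\to\infty$. So these two bounds differ by $o_P(\sigma_n)$, and part 1 follows.

For part 2, note that $n\bU_n^\#(V)$ is, up to a constant, $D_{P_Y}(V)$ computed from the new inputs. Its infima over $\hat{\mathcal W}_k$ and $\hat{\mathcal V}_k$ agree with probability tending to one. Indeed, the spaces $V_w$ of dimension $k$ are dense in the open set $\hat{\mathcal V}_k$, and enlarging a space lowers both $\bU_n$ and $\bU_n^\#$. Given the data, apply Lemma \ref{process} to $P_Y$, with $Q_n$ the empirical law of the inputs. Since $\hat{\mathcal V}_k\to\mathcal V_k^0$, the conditional law of $T_n^\#$, standardized as in (\ref{limit}), tends in probability to the same limit. By P\'olya's theorem, it remains to show that this limit has no atom.

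Write $\xi_\tau=\sqrt{1-\tau}\,\xi_0+\sqrt\tau\,\xi_1$, with $\xi_0$ and $\xi_1$ independent. For $L^2$-orthonormal functions $f_1,\dots,f_m\in\mathbb H$, let $t(V)$ be the sum of the squared norms of their projections on $V$. By compactness we can choose them so that $t\ge k_1-1/2$ on $\mathcal V_{k_1}$. On $\mathcal V_{k_0}$ we always have $t\le k_0\le k_1-1$. Let $\zeta=\sum_i\xi_0(f_i,f_i)$, which has variance $2m$ and covariance $2t(V)$ with $\xi_0(V)$. Then $\xi_\tau(V)$ is the sum of $\sqrt{1-\tau}\,t(V)\zeta/m$ and a process independent of $\zeta$. Given that process, the limit in (\ref{limit}) is a strictly increasing function of $\zeta$. So it has no atom.

In part 3, $\Delta$ is bounded below on the compact set $\mathcal V_{k_0}$, while $\mathcal V_{k_1}^0\neq\emptyset$. By Lemma \ref{lower}, the left side of (\ref{limit}) is at least $\gamma n/\sigma_n-O_P(1)$, which tends to infinity. The standardized $T_n^\#$ stays bounded in probability by Lemma \ref{process}. $\blacksquare$

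\section{Conclusion}
The log-determinant test keeps its $\chi^2$ calibration as long as the number of outputs is negligible compared with the sample size. Beyond that range it rejects hypotheses on the hidden weights too often. The cost $U_n^*$ removes this defect, and it requires only $k$ canonical correlations, with no tuning parameter. For the number of hidden units the limit is of a different type, but resampling the inputs gives an asymptotically exact level with $U_n$ itself.

Some cases are left open. The numbers of inputs and of hidden units are fixed in our results, and Section 3 needs bounded inputs and $d\to\infty$. All our proofs use the independence of the noise sequence and the input sequence, so they do not cover autoregressive models.

\end{document}
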